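\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Period Three Implies Universality for\\ Generic Best Response Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a best response game all the vertices of a graph repeatedly adopt the strategy that scores best against their neighbours. Two strategies can only produce periods one and two, while Southwell and Cannings observed that three can produce chaos. We ask which games have complex dynamics, and how complex these are. Throughout we consider orbits along which no payoff ties occur. For generic payoffs we prove that one orbit of period three or more, on any graph, forces the game to be universal: on regular graphs of every sufficiently large degree it simulates all Boolean networks of bounded degree with constant overhead. The same holds for every nondegenerate $k$ strategy game with a period above $2g(k)$, where $g$ is Landau's function, and this threshold is exact for all large $k$. For games with a fixed point that uses every strategy, and for generic three strategy games, we give an explicit test. Games that pass it reach period at most two in polynomial time at each fixed degree, and the others are universal. For nondegenerate games in general no such test exists, because universality is undecidable.
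\end{abstract}

\section{Introduction}

Much of game theory concerns where play ends up. When players sit on the vertices of a graph and react only to their neighbours, play need not settle at all, and one would like to know how complicated it can become. We study this question for best response updating. A single game is played along every edge, and at each step all the vertices switch to their best responses to the previous step.

For some games the answer has long been known. Goles and Olivos \cite{go} proved that symmetric threshold networks have period at most two, which settles the two strategy games. Poljak and S\r{u}ra \cite{ps} proved the same for plurality voting. Poljak and Turz\'ik \cite{pt} traced such theorems to convexity, and their argument covers every symmetric payoff matrix. Energy functions also bound the time taken to settle \cite{gfp}.

Southwell and Cannings \cite{sc} looked at games with more strategies. They asked which cellular automata are induced by games, catalogued small cases, and found a three strategy game on the circle that reduces to the chaotic rule 90. Their work leaves open which payoff matrices have complex dynamics and how far the complexity goes.

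The strongest kind of complexity is universality, the ability to simulate all other networks, whose theory is developed in \cite{rt1}. It has been proved for particular rules, such as three state reaction-diffusion automata \cite{gm}. Symmetric threshold rules also become computationally hard when the vertices are updated according to a suitable schedule \cite{gmst}, \cite{rt2}. The closest classification we know is that of Casadei, Castronuovo, Dennunzio and Margara \cite{ccdm}, who treat the sixteen symmetric Boolean rules on cubic graphs under a different, step by step, notion of simulation.

We allow any number of strategies, fix the payoff matrix, and vary only the graph and the initial configuration. Under a mild nondegeneracy assumption we prove that a game either has bounded periods or is universal (theorem \ref{main}). For generic payoffs the bound is two, so the conclusion of the classical theorems can only fail by way of universality. We then give an explicit criterion for two large classes of games (theorems \ref{test} and \ref{three}), and show that there is no algorithmic criterion in general (theorem \ref{undec}). The degree that we need depends on the game, so we make no claim of universality on the circle itself. The title is borrowed from Li and Yorke \cite{ly}.

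\subsection{Definitions}

A game has strategies $S=\{1,\dots,k\}$, where $k\ge2$, and a real matrix $M$ in which $M_{ab}$ is the payoff for playing $a$ against $b$. Let $M_a$ be row $a$, let $e(a)$ be the $a$th unit vector, and let $\Delta$ be the simplex spanned by the unit vectors. For a nonnegative vector $z$ we write $\beta(z)=a$ when $M_az>M_bz$ for all $b\neq a$. If the best payoff is tied then $\beta(z)$ is undefined.

Graphs are finite and undirected. We allow loops and edge weights $w_{uv}=w_{vu}\geq0$, with $\deg v=\sum_uw_{vu}>0$. Regular graphs are always simple and unweighted. An \emph{orbit} is an infinite sequence of configurations $x(t)$ with
\[
x_v(t+1)=\beta\Big(\sum_u w_{vu}\,e(x_u(t))\Big).
\]
Thus orbits, by definition, never meet a tie. Ties are also excluded in \cite{sc}, and for almost every $M$ they cannot occur on any regular graph. The period of a periodic orbit means its least period.

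Weights are only a convenience, because of the following lemma. All proofs are in the appendix.

\begin{lemma}\label{regular}
Let $D$ be a positive integer and $\gamma>0$, and let $d$ be large enough in terms of $D$ and $\gamma$. Take any graph with integer weights and degrees at most $D$. Each vertex $v$ can be replaced by a class of $2d\deg v$ vertices so as to obtain a $d$-regular graph in which the neighbours of each member of class $v$ are distributed over the classes within total variation distance $\gamma$ of $(w_{vu}/\deg v)_u$.
\end{lemma}

A periodic orbit survives small changes to the weights. We can therefore round and rescale the weights to integers, and the lemma reproduces the orbit on regular graphs of every large degree.

A strategy is \emph{recurrent} if it occurs in some periodic orbit. Let $R$ be the set of recurrent strategies and $\Delta(R)$ the face of $\Delta$ that they span. A game is \emph{nondegenerate} if $\beta$ is defined on a dense subset of $\Delta(R)$. This holds if ties never occur on regular graphs. It also holds if no column of $M$ contains two equal entries.

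A game is \emph{generic} if
\begin{equation}\label{generic}
(M_{ac}-M_{bc})(M_{a'c''}-M_{b'c''})\neq(M_{ac'}-M_{bc'})(M_{a'c'}-M_{b'c'})
\end{equation}
for all $a\ne b$, $a'\neq b'$, $c\neq c'$ and all $c''$. This excludes finitely many quadrics, so almost every game is generic. Taking $a'=a$, $b'=b$ and $c''=c'$ shows that no column of a generic game has two equal entries. Hence generic games are nondegenerate.

A \emph{gate network} is a map $f:\{0,1\}^N\to\{0,1\}^N$ in which each coordinate is the AND or the OR of two variables, possibly equal, and each variable is used at most four times in all. A game is \emph{universal} if there are $L$ and $d_0$ such that the following holds for each fixed $d\geq d_0$. From any gate network $f$ one can construct in polynomial time a $d$-regular graph with $O(N)$ vertices, and an injective map $E$ from $\{0,1\}^N$ to its configurations, such that
\begin{itemize}
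\item the strategy of each vertex in $E(y)$ depends on at most one bit of $y$, and
\item $E(y)$ evolves to $E(f(y))$ in $L$ steps without meeting a tie.
\end{itemize}

Any automata network of bounded degree over a fixed alphabet can be converted to a gate network, at a constant factor in size and time. One codes each bit by two complementary bits and replaces each local rule by a layered monotone circuit. So a universal game simulates all such networks, including all cellular automata on the circle. This has standard consequences \cite{rt1}. On regular graphs of any fixed large degree there are periods exponential in the number of vertices, and the \emph{prediction problem} is PSPACE-complete. That problem asks whether a given vertex, in the orbit with a given start, plays a given strategy at a time written in binary.

\subsection{Examples}

Consider the games
\begin{equation}\label{examples}
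\begin{pmatrix}1&0&\theta\\ \theta&1&0\\0&\theta&1\end{pmatrix},\qquad
\begin{pmatrix}3&94&46\\33&85&66\\52&2&67\end{pmatrix},\qquad
\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\end{equation}
At $\theta=0$ the first is plurality voting, with periods one and two. At $\theta=1$ it has an orbit of period six on the hexagon, and all its periods divide six. For every $\theta$ strictly between these values it is universal. The second game is the chaotic example of \cite{sc}, and the third is rock-paper-scissors. We shall see that both are universal.

\section{Convex geometry behind long periods}\label{geometry}

Landau's function $g(k)$ is the largest order of a permutation of $k$ objects.

\begin{theorem}\label{main}
For every nondegenerate game with $k$ strategies exactly one of the following holds.
\begin{enumerate}
\item There is a permutation of $k$ objects, of order $m$, such that the period of every periodic orbit on every graph divides $2m$. In particular no period exceeds $2g(k)$.
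\item The game is universal.
\end{enumerate}
If the game is generic, or if every recurrent strategy occurs in some fixed point, then one can take $m=1$ in the first case.
\end{theorem}

The obstacle to computing on an undirected graph is that a vertex which receives a signal also disturbs the sender. In \cite{gmst} and \cite{rt2} this is overcome by an update schedule, which tells each vertex when to listen. We have no schedule at our disposal. Instead we show that any orbit of long period can be made to supply one. The rest of this section describes how.

Fix $n\ge1$. A \emph{word} is an element $A=(A_j)$ of $S^{\mathbb Z_n}$, and we put $e(A)=(e(A_j))_j\in(\mathbb R^k)^n$. For $z=(z_j)$ we write $\beta(z)=A$ if $\beta(z_j)=A_j$ for all $j$. The shift acts on words and vectors by $(\sigma A)_j=A_{j-1}$. A word $A$ is \emph{available} if, in some orbit of period dividing $2n$, some vertex plays $A_{\lfloor t/2\rfloor}$ at every time $t$.

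\begin{lemma}\label{words}
Let $H$ be the set of available words and $K$ the convex hull of $e(H)$.
\begin{enumerate}
\item If $x$ is an orbit of period dividing $2n$, then $(x_v(2j+s))_j\in H$ for all $v$ and $s$. In particular $\sigma H=H$.
\item $H$ is exactly the set of values taken by $\beta$ on $K$.
\end{enumerate}
\end{lemma}

So $K$ is divided into best response regions, much as $\Delta$ is in \cite{sc}, but its points describe whole histories. We work at the boundaries between these regions.

Let $H$ be any set of words and $K$ the convex hull of $e(H)$. Balls, interiors and hyperplanes are taken within the affine hull of $K$. A \emph{switch} is a pair $\omega=(A^+,A^-)$ of distinct words of $H$ such that some ball in $K$ is cut in half by a hyperplane, with $\beta=A^+$ on one open half and $\beta=A^-$ on the other. Put
\[
T_\omega=\{j:A^+_j\neq A^-_j\},\qquad \delta_\omega=e(A^+)-e(A^-),
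\]
\[
\ell_{\omega,j}(z)=(M_{A^+_j}-M_{A^-_j})z_j,\qquad \ell_\omega=\sum_j\ell_{\omega,j}.
\]
For $j\in T_\omega$ the form $\ell_{\omega,j}$ is positive on the first half of the ball and negative on the second. It follows that, on the linear span of $K$,
\begin{equation}\label{proportional}
\ell_{\omega,j}\text{ is a positive multiple of }\ell_\omega\qquad(j\in T_\omega).
\end{equation}
The \emph{influence} of $\omega'$ on $\omega$ is $B(\omega,\omega')=\ell_\omega(\delta_{\omega'})$. By (\ref{proportional}),
\begin{equation}\label{support}
B(\omega,\omega')\neq0\quad\text{implies}\quad T_\omega\subseteq T_{\omega'}.
\end{equation}
If $\sigma H=H$ then $\sigma$ permutes the switches, and $T_{\sigma\omega}=T_\omega+1$.

\begin{lemma}\label{crossing}
Suppose that $\beta$ is defined on a dense subset of $K$, and that all its values on $K$ lie in $H$. If $z,z'\in K$ have $\beta(z)=A$ and $\beta(z')=A'$, then $e(A')-e(A)$ is a sum of vectors $\delta_\omega$ over switches with $\ell_\omega(z'-z)>0$.
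\end{lemma}

The next lemma says that a ring of switches can compute when its forward influence outweighs its backward influence. The shift appears because a receiver runs one step behind its sender, and its reply takes one more step to arrive.

\begin{lemma}\label{gain}
Let $H$ be a set of available words with $\sigma H=H$. If there are switches $\omega_s$, $s\in\mathbb Z_L$, with
\[
\prod_s|B(\omega_{s+1},\omega_s)|>\prod_s|B(\omega_s,\sigma\omega_{s+1})|,
\]
then the game is universal.
\end{lemma}

To prove theorem \ref{main} we show that the switches with $T_\omega=\mathbb Z_n$ can account only for periods dividing $2m$. Any other period yields a ring of the remaining switches, and for such a ring (\ref{support}) makes the backward influence zero.

\section{Games that sustain all their strategies}

Call a game \emph{sustainable} if some fixed point uses every strategy. Merging vertices that play alike shows that this is the same as having a strict symmetric correlated equilibrium that uses every strategy, a connection due to Mailath, Samuelson and Shaked \cite{mss}. Every \emph{coordination game}, meaning one with $\beta(e(a))=a$ for all $a$, is sustainable.

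For these games the alternative can be read off from $\Delta$. Take $n=1$ and $H=S$, and call the switches \emph{walls}. A wall is a pair $(a,b)$ of strategies whose best response regions share a facet inside $\Delta$, and
\[
B((a,b),(a',b'))=M_{aa'}-M_{ab'}-M_{ba'}+M_{bb'}.
\]
When counting walls we identify $(a,b)$ with $(b,a)$. Call a game \emph{balanced} if
\begin{equation}\label{balance}
B(\omega,\omega')B(\omega',\omega)\geq0\qquad\text{and}\qquad
\prod_sB(\omega_{s+1},\omega_s)=\prod_sB(\omega_s,\omega_{s+1})
\end{equation}
for all pairs of walls and all cyclic sequences of walls. The second condition has the form of Kolmogorov's criterion for a reversible Markov chain. Similar conditions are imposed on the weights of a directed network in \cite{bks}. Here they are imposed on the geometry of the game.

Recall that $M$ is a \emph{potential game} \cite{ms} if it can be made symmetric by adding a constant to each column. Equivalently, $y^TMy'=y'^TMy$ whenever the coordinates of $y$ and of $y'$ sum to zero.

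\begin{theorem}\label{test}
\begin{enumerate}
\item In a balanced game with distinct rows every periodic orbit has period at most two. For fixed $d$, every orbit on a $d$-regular graph with $N$ vertices becomes periodic within $O(N^{k-1})$ steps.
\item A sustainable game that is not balanced is universal.
\item A game with a unique completely mixed symmetric equilibrium is balanced if and only if it is a potential game.
\end{enumerate}
\end{theorem}

A sustainable game has distinct rows. So for each sustainable game, at each fixed large degree, prediction is either in P or PSPACE-complete, and (\ref{balance}) says which.

We also obtain a converse to the classical period two theorem. \emph{A coordination game with a unique completely mixed symmetric equilibrium is either a potential game or universal.} This applies to the first game in (\ref{examples}) when $0<\theta<1$.

\section{Games with 3 strategies}

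With three strategies, genericity can take the place of sustainability.

\begin{theorem}\label{three}
A generic three strategy game is universal if and only if it is not balanced. Explicitly, it is universal exactly when
\begin{enumerate}
\item it has three walls and is not a potential game, or
\item it has just two walls $\omega,\omega'$, and $B(\omega,\omega')B(\omega',\omega)<0$.
\end{enumerate}
\end{theorem}

The second game in (\ref{examples}) can be handled directly. Its best responses to $e(2)$, $e(2)+e(3)$ and $e(3)$ are $1$, $2$ and $3$, so $(1,2)$ and $(2,3)$ are walls. Their influences on each other are $29$ and $-102$. For a fixed point, take a vertex playing $2$ with a loop of weight one. Join it with weight one to a vertex playing $3$ that has a heavy loop, and with a small weight to a vertex playing $1$. The game is sustainable and not balanced, so it is universal.

For rock-paper-scissors we use lemma \ref{gain}. Label the strategies by $\mathbb Z_3$, so that $a+1$ beats $a$. A single vertex with a loop has the orbits $x(t)=t+c$. Hence for $n=3$ the three words $A^c=(2j+c)_j$ are available, and we let $H$ consist of them. By symmetry the pairs $\omega^c=(A^{c+1},A^c)$ are switches, and we have
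\[
\sigma\omega^c=\omega^{c+1},\qquad B(\omega^a,\omega^b)=9M_{ab}.
\]
Around the ring $\omega^0,\omega^2,\omega^1$ every forward influence is $-9$ and every backward influence is $0$. So this game is universal too.

\section{Games with more strategies}

Games with a symmetry can have long periods without being universal, and the bound in theorem \ref{main} cannot be lowered.

\begin{theorem}\label{sharp}
For $k=3$, $k=4$ and all sufficiently large $k$, there is a nondegenerate $k$ strategy game that has an orbit of period $2g(k)$ and is not universal.
\end{theorem}

Among large random games, however, universality is the rule. The proof needs only a best response cycle on pure strategies. Such cycles in random games are studied in detail in \cite{klz}.

\begin{theorem}\label{random}
If the entries of $M$ are independent and have a common atomless distribution, then the game is universal with probability greater than $1-9/k$.
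\end{theorem}

One might hope to extend the criterion (\ref{balance}) to all nondegenerate games. This is impossible.

\begin{theorem}\label{undec}
No algorithm decides whether a given nondegenerate game with integer payoffs is universal.
\end{theorem}

The proof begins by showing that any update rule defined by finitely many homogeneous linear tests on the numbers of neighbours in each state is a factor of a best response game, with the same periods. Theorem \ref{main} is therefore not confined to rules that were designed as games.

Three matters are left open. We have not bounded the degree $d_0$. We have not bounded the transients of non-universal games outside theorem \ref{test}. We have also said nothing about orbits that depend on a convention for breaking ties.

\section{Appendix}

\subsection{Proof of lemma \ref{regular}}

Write $d=d'+r$, where $D!$ divides $d'$ and $0\leq r<D!$. Between distinct classes $u$ and $v$ place a simple bipartite graph with degree $d'w_{uv}/\deg v$ on class $v$ and degree $d'w_{uv}/\deg u$ on class $u$. It exists because both sides call for $2dd'w_{uv}$ edges, no degree exceeds $d$, and both classes have more than $d$ members. Inside class $v$ place a regular graph of degree $d'w_{vv}/\deg v+r$. It exists because the class has even size greater than $d$. The result is $d$-regular, and the total variation error is at most $r/d<D!/d$. $\Box$

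\subsection{Proof of lemma \ref{words}}

The bipartite double cover of a graph has vertices $(v,0)$ and $(v,1)$, with weight $w_{uv}$ between $(u,0)$ and $(v,1)$. Extend $x$ periodically to all integer times. At time $t$ let $(v,0)$ play $x_v(2\lfloor t/2\rfloor)$ and let $(v,1)$ play $x_v(2\lceil t/2\rceil-1)$. This is an orbit on the cover, so $(x_v(2j))_j$ is available. Shifting time gives part 1.

Suppose that $v$ plays $A_{\lfloor t/2\rfloor}$ in $x$. Then $A=\beta(z)$, where $z$ is the weighted average over the neighbours $u$ of the vectors $e((x_u(2j-1))_j)$. By part 1, $z\in K$.

For the converse we use a construction that will be needed again. For each available word $A$ fix a graph, an orbit and a vertex that witness it. Multiply the weights of this graph by a constant so large that one extra edge of weight at most one cannot change the orbit, whatever is played at its other end.

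Let $z=\sum_A\lambda_Ae(A)\in K$ and let $s$ be an integer. To \emph{feed} a new vertex with $z$ \emph{at phase} $s$, we join it with weight $\lambda_A$ to the witnessing vertex in a private copy of the graph for $A$, for each $A$. We shift time in the copies so that at time $t$ their weighted contribution is
\[
z_j,\qquad j=\lfloor(t+1-s)/2\rfloor.
\]
If $\beta(z)=A'$, then a vertex fed with $z$ at phase $0$ plays $A'_{\lfloor t/2\rfloor}$ at time $t$. So $A'$ is available. $\Box$

\subsection{Proof of lemma \ref{crossing}}

A \emph{tie hyperplane} is the zero set of a function $z\mapsto(M_a-M_b)z_j$ that is not constant on $K$. These hyperplanes cut the interior of $K$ into open chambers. On a chamber every comparison of payoffs has a constant outcome, so by density $\beta$ is defined and constant there.

For $c$ in the interior of $K$ put $\tilde z=(1-\varepsilon)z+\varepsilon c$, and define $\tilde z'$ likewise. For small $\varepsilon>0$ the best responses are still $A$ and $A'$. Varying $c$ translates the segment from $\tilde z$ to $\tilde z'$. Hence for almost every $c$ its ends lie in chambers, and it avoids every intersection of two tie hyperplanes.

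Whenever $\beta$ changes along this segment, from $A^-$ to $A^+$ say, the pair $\omega=(A^+,A^-)$ is a switch and $\ell_\omega(z'-z)>0$. The vectors $\delta_\omega$ of these switches sum to $e(A')-e(A)$. $\Box$

\subsection{Proof of lemma \ref{gain}}

Write $\omega_s=(A_s^+,A_s^-)$, and put
\[
p_s=B(\omega_{s+1},\omega_s),\qquad q_s=B(\omega_s,\sigma\omega_{s+1}).
\]
By running round the ring a suitable even number of times, we may assume that $L\geq3$, that $2n$ divides $L$, and that $\prod p_s>4\prod|q_s|$. Exchanging the two words of $\omega_s$ negates $p_{s-1}$ and $p_s$ and preserves all absolute values. So we may also assume that every $p_s$ is positive.

Put $r_0=4$, and $r_s=1$ for $s\neq0$. Choose $q_s'>r_s|q_s|$ with $\prod q'_s=\prod p_s$. There are then positive numbers $\alpha_s$, $s\in\mathbb Z_L$, with $\alpha_sq_s'=\alpha_{s-1}p_{s-1}$, and so
\begin{equation}\label{margin}
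\alpha_{s-1}p_{s-1}>r_s\alpha_s|q_s|.
\end{equation}

\emph{The graph.} Given a gate network $f$, take vertices $(i,s)$ for $1\le i\le N$ and $s\in\mathbb Z_L$. We call $s$ the layer of $(i,s)$. For $s\neq0$ join $(i,s)$ to $(i,s+1)$ with weight $\varepsilon\alpha_s$. For each occurrence of a variable $i'$ in $f_i$, join $(i',0)$ to $(i,1)$ with weight $\varepsilon\alpha_0$. Parallel edges are counted separately. A vertex in layer $s$ then has at most $r_s$ edges to layer $s+1$. Finally, feed each vertex $v$ of layer $s$ at phase $s$ with a point $z_v\in K$, which we choose below.

\emph{One step.} Say that $v$ in layer $s$ has sign $\xi_v\in\{+1,-1\}$ at time $t$ if it plays the letter of $A_s^{\xi_v}$ with index $\lfloor(t-s)/2\rfloor$. The index is well defined because $2n$ divides $L$. Suppose that signs have been assigned in this way to all the vertices $(i,s)$ at time $t$.

Fix $v$ in layer $s$, and put $j=\lfloor(t+1-s)/2\rfloor$. Its neighbours in layer $s-1$ are playing letters with index $j$, and those in layer $s+1$ are playing letters with index $j-1$. So $v$ responds to component $j$ of
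\[
Z=z_v+\varepsilon\alpha_{s-1}\sum_{u}e(A_{s-1}^{\xi_u})
+\varepsilon\alpha_s\sum_{u'}e(\sigma A_{s+1}^{\xi_{u'}}),
\]
where $u$ and $u'$ run over its edges to layers $s-1$ and $s+1$ respectively.

For any switch, $e(A^\xi)=\frac12(e(A^+)+e(A^-))+\frac{\xi}{2}\delta_\omega$. Also $\ell_{\omega_s}$ vanishes at the centre of the ball that defines $\omega_s$, and is not constant on that ball. Given a number $h_v$, we can therefore choose $z_v$ within $O(\varepsilon)$ of the centre so that, for all choices of signs,
\begin{equation}\label{threshold}
\ell_{\omega_s}(Z)=\frac\varepsilon2\Big(h_v+\alpha_{s-1}p_{s-1}\sum_u\xi_u+\alpha_sq_s\sum_{u'}\xi_{u'}\Big).
\end{equation}
For small $\varepsilon$, $Z$ is a positive multiple of a point of the ball. So if (\ref{threshold}) is nonzero, then $v$ meets no tie, and at time $t+1$ we can assign it the sign of (\ref{threshold}).

Take $h_v=0$ outside layer $1$. In layer $1$ take $h_v=-\alpha_0p_0$ for an AND gate and $h_v=\alpha_0p_0$ for an OR gate. The first two terms in the bracket then sum to an odd multiple of $\alpha_{s-1}p_{s-1}$, and by (\ref{margin}) the last term cannot change the sign. Reading $+1$ as true, layer $1$ applies $f$ to layer $0$, and every other layer copies the one before it.

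\emph{The encoding.} Choose $j_0\in T_{\omega_0}$. Let $E(y)$ be the configuration at time $2j_0$ in which all the vertices $(i,s)$ have the sign representing $y_i$. Layer $0$ shows that $E$ is injective. Layer $0$ holds $y$ for $L$ consecutive times, so after $L$ steps every layer holds $f(y)$. Since $2n$ divides $L$, the configuration is then $E(f(y))$.

The weighted neighbourhoods in this graph come from a finite list that does not depend on $f$. So one $\varepsilon$ works for all $f$, and the best responses used survive a fixed small change in the distribution of neighbours. Round the finitely many weights to nearby rationals and clear denominators. We get $O(N)$ vertices with integer weights and bounded degrees, and lemma \ref{regular} completes the proof. $\Box$

\subsection{Proof of theorem \ref{main}}

A universal game has unbounded periods, so the two cases exclude each other. Suppose that the game is not universal. We may assume that $R$ is nonempty.

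Choose $n$ so that every recurrent strategy occurs in an orbit of period dividing $2n$, and let $H$ consist of all available words. By lemma \ref{words}, each map $z\mapsto z_j$ sends $K$ onto $\Delta(R)$. Being affine, it sends open subsets of the interior of $K$ to open subsets of $\Delta(R)$. By nondegeneracy, $\beta(z_j)$ is defined on an open dense subset of $K$, and hence so is $\beta(z)$. Thus lemma \ref{crossing} applies.

Call a switch \emph{full} if $T_\omega=\mathbb Z_n$. For $A,A'\in H$ write $A\sim A'$ if $\ell_\omega(e(A))=\ell_\omega(e(A'))$ for every full switch $\omega$. By (\ref{proportional}), $A_0=A'_0$ implies $A\sim A'$. So there are at most $k$ classes. The shift permutes the full switches, and therefore permutes the classes. Let $m$ be the order of this permutation, and put
\[
U=\operatorname{span}\{e(\sigma^mA)-e(A):A\in H\}.
\]
Call a switch \emph{active} if $\ell_\omega$ does not vanish on $U$. By the choice of $m$, no full switch is active.

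We claim that $U=0$. Each $A\in H$ equals $\beta(z)$ for some $z\in K$. Then $\sigma^mA=\beta(\sigma^mz)$ and $\sigma^mz-z\in U$. Lemma \ref{crossing} gives
\[
U\subseteq\operatorname{span}\{\delta_\omega:\omega\text{ active}\}.
\]
Suppose that $U\neq0$. Then active switches exist, and for each active $\omega$ there is an active $\omega'$ with $B(\omega,\omega')\neq0$. There are finitely many switches, so we obtain a ring of active switches with $B(\omega_{s+1},\omega_s)\neq0$ for all $s$.

By (\ref{support}) the sets $T_{\omega_s}$ all equal one set $T$. It is nonempty and is not $\mathbb Z_n$, so $T\not\subseteq T+1$. Using (\ref{support}) again, $B(\omega_s,\sigma\omega_{s+1})=0$. Lemma \ref{gain} now makes the game universal, which is a contradiction.

Hence $\sigma^m$ fixes every available word. By lemma \ref{words}, every period that divides $2n$ also divides $2m$. We may take $n$ to be a multiple of any given period, so all periods are at most $2g(k)$. Taking $n$ to be a common multiple of all of them gives a single $m$.

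If every recurrent strategy occurs in a fixed point, then each $A\in H$ is equivalent to the constant word with letter $A_0$. The shift fixes that word, so $m=1$.

Finally let the game be generic. If there is no full switch, there is only one class and $m=1$. Otherwise let $(A^+,A^-)$ be a full switch, and put $f_j(c)=M_{A_j^+c}-M_{A_j^-c}$. Suppose that some $A\in H$ is not constant. After a shift, $A_0\neq A_1$. Let $A'=\sigma^{-1}A$, so that $A'_0=A_1$. By (\ref{proportional}),
\[
f_0(A_0)f_1(A'_1)=f_0(A_0')f_1(A_1)=f_0(A_1)f_1(A_1).
\]
This contradicts (\ref{generic}). So all available words are constant, and all periods divide two. $\Box$

\subsection{Proof of theorem \ref{test}}

\emph{A symmetric form.} Suppose that the game is balanced, and let $\mathcal A$ be a nonempty set of walls. Draw an arc from $\omega'$ to $\omega$ when $B(\omega,\omega')\neq0$. Let $\mathcal C\subseteq\mathcal A$ be a strongly connected component that receives no arc from the rest of $\mathcal A$.

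Each arc in $\mathcal C$ lies on a cycle. By (\ref{balance}) its reverse is also an arc, the ratio $B(\omega,\omega')/B(\omega',\omega)$ is positive, and these ratios multiply to one round every cycle. Hence there are numbers $\rho_\omega>0$ on $\mathcal C$ with
\begin{equation}\label{rho}
\rho_\omega B(\omega,\omega')=\rho_{\omega'}B(\omega',\omega).
\end{equation}
This equation is unaffected by reversing a wall. Put $\rho_\omega=0$ on $\mathcal A\setminus\mathcal C$. Then (\ref{rho}) holds throughout $\mathcal A$.

Let $Y$ be the span of the $\delta_\omega$ with $\omega\in\mathcal A$, and set
\[
Q\Big(\sum c_\omega\delta_\omega,\sum c'_{\omega'}\delta_{\omega'}\Big)=\sum c_\omega c'_{\omega'}\rho_\omega B(\omega,\omega').
\]
The right side is symmetric, and it vanishes when the second argument is the zero vector. So $Q$ is a well defined symmetric bilinear form on $Y$, and
\begin{equation}\label{form}
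Q(\delta_\omega,y)=\rho_\omega\ell_\omega(y)\qquad(\omega\in\mathcal A,\ y\in Y).
\end{equation}
Extend it to a symmetric form on $\mathbb R^k$.

\emph{Part 1.} We use the energy method of \cite{pt} and \cite{gfp}, one subspace at a time. Take an orbit on a $d$-regular graph with $N$ vertices. Put $y_v(t)=e(x_v(t))$, and let $z_v(t)$ be the average of $y_u(t)$ over the neighbours of $v$. For an interval $I$ of times put
\[
U(I)=\operatorname{span}\{y_v(t+2)-y_v(t):t\in I,\ v\text{ a vertex}\}.
\]
Its dimension is at most $k-1$. We show that there is a constant $C$, depending only on $M$ and $d$, with this property: if $U(I)\neq0$ and $|I|\geq CN$, then $U(I')\subsetneq U(I)$ for some subinterval $I'$ with $|I'|\geq|I|/(CN)$. Applying this at most $k-1$ times gives a time $t=O(N^{k-1})$ with $x(t+2)=x(t)$. The statement for periodic orbits on weighted graphs then follows from lemma \ref{regular}.

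Write $U=U(I)$. We may assume that removing the first time from $I$ leaves $U(I)$ unchanged, since otherwise we are done. Let $\mathcal A$ be the set of walls whose form $\ell_\omega$ does not vanish on $U$. For $t\in I$ we have $z_v(t+2)-z_v(t)\in U$. Since the rows are distinct, lemma \ref{crossing} applies, and it gives $y_v(t+3)-y_v(t+1)\in Y$. Hence $U\subseteq Y$, and $\mathcal A$ is nonempty. Choose $\mathcal C$, $\rho$ and $Q$ as above.

For fixed $d$ there are finitely many possible points $z_v(t)$ and finitely many possible subspaces $U$. Fix a map $z\mapsto\tilde z=(1-\varepsilon)z+\varepsilon c$, as in the proof of lemma \ref{crossing}, that works for all pairs of these points. Almost every $c$ also has the following property. Each slice $P=(\tilde z+U)\cap\operatorname{int}\Delta$ meets each tie hyperplane in codimension one or not at all, and meets each intersection of two in codimension two or not at all.

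On such a slice consider the field that assigns to $z$ the linear form $Q(e(\beta(z)),\cdot)$ on $U$. It is piecewise constant. Every wall met by $P$ lies in $\mathcal A$. By (\ref{form}), when we cross $\omega$ in the direction of increasing $\ell_\omega$, the field jumps by $\rho_\omega\ell_\omega|_U$. This is a nonnegative multiple of the normal to the wall. So the distributional derivative of the field is symmetric and positive semidefinite. As $P$ is convex, the field is the gradient of a convex piecewise linear function $\Phi_P$.

For $t\in I$ the points $\tilde z_v(t)$ and $\tilde z_v(t+2)$ lie in one slice $P$. By convexity,
\[
G_v(t)=\Phi_P(\tilde z_v(t+2))-\Phi_P(\tilde z_v(t))
-Q\big(y_v(t+1),\tilde z_v(t+2)-\tilde z_v(t)\big)\geq0.
\]
The inequality is strict if the segment between the two points crosses a wall of $\mathcal C$. We make our choices once for each $U$ and $P$, so all these quantities come from a finite list depending only on $M$ and $d$. In particular the positive values of $G_v(t)$ are bounded away from zero.

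Now sum over all $v$ and all $t\in I$. The terms in $\Phi_P$ telescope along each parity class of times, and contribute $O(N)$. Put $\mathcal E(t)=\sum_vQ(y_v(t+1),z_v(t))$. Since $Q$ is symmetric and the graph is undirected and regular,
\[
\sum_vQ(y_v(t+1),z_v(t+2))=\mathcal E(t+1).
\]
So the terms in $Q$ also telescope to $O(N)$. Therefore a wall of $\mathcal C$ is crossed for only $O(N)$ values of $t\in I$.

For every other $t\in I$, all the vectors $y_v(t+3)-y_v(t+1)$ lie in
\[
Y'=\operatorname{span}\{\delta_\omega:\omega\in\mathcal A\setminus\mathcal C\}.
\]
A form $\ell_\omega$ with $\omega\in\mathcal C$ vanishes on $Y'$ but not on $U$, so $U\cap Y'\subsetneq U$. Take the longest run of these other times, shift it by one, and intersect it with $I$. This is the required $I'$.

\emph{Part 2.} A sustainable game has $R=S$ and distinct rows, so it is nondegenerate. For $n=1$ every strategy is available and $\sigma$ is the identity.

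Suppose first that $B(\omega,\omega')B(\omega',\omega)<0$. Join two vertices $v$ and $v'$ by an edge of small weight. Feed them near the walls $\omega$ and $\omega'$ so that the constant terms cancel, as in (\ref{threshold}) with $h_v=0$. Their signs obey
\[
\xi_v(t+1)=\operatorname{sgn}B(\omega,\omega')\,\xi_{v'}(t),\qquad
\xi_{v'}(t+1)=\operatorname{sgn}B(\omega',\omega)\,\xi_v(t).
\]
This orbit has period four, so the game is universal by theorem \ref{main}.

Otherwise the first condition in (\ref{balance}) holds, and the two products differ for some cyclic sequence. They cannot have opposite signs, so they differ in absolute value. Lemma \ref{gain} applies to this sequence or to its reverse.

\emph{Part 3.} In a potential game $B$ is symmetric, so the game is balanced. For the converse, let $V$ be the space of vectors whose coordinates sum to zero. Uniqueness of the equilibrium means that the $k-1$ forms $M_a-M_k$, $a<k$, are independent on $V$. So every ordering of the payoffs occurs near the equilibrium, and every pair of strategies is a wall.

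Construct $\rho$ and $Q$ with $\mathcal A$ the set of all walls, so that $Y=V$. For distinct $a,b,c$ we have $\delta_{(a,b)}+\delta_{(b,c)}+\delta_{(c,a)}=0$. By (\ref{form}),
\[
\rho_{(a,b)}(M_a-M_b)+\rho_{(b,c)}(M_b-M_c)+\rho_{(c,a)}(M_c-M_a)=0\quad\text{on }V.
\]
Independence forces the three coefficients to be equal. So $\rho$ is a positive constant, and $Q(y,y')=\rho\,y^TMy'$ on $V$. Since $Q$ is symmetric, $M$ is a potential game. $\Box$

\subsection{Proof of theorem \ref{three}}

A balanced generic game is not universal, by theorem \ref{test}. Suppose that the game is not balanced. Then it has at least two walls, so each strategy is the unique best response to some interior point.

Put $b(a)=\beta(e(a))$. If $b$ is a $3$-cycle, then a single vertex with a loop has an orbit of period three, and theorem \ref{main} gives universality. Otherwise we show that the game is sustainable, so that theorem \ref{test} applies.

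Let $C$ be the set of strategies that occur in fixed points. A fixed point or $2$-cycle of $b$ lies in $C$, as a loop or a single edge shows. So $C$ is nonempty.

Suppose that $C=S\setminus\{a\}$, and take $z$ with $\beta(z)=a$. Give a new vertex a loop of weight $z_a$. For each $c\in C$, join it with weight $z_c$ to a vertex playing $c$ in a heavily weighted fixed point. This shows that $a\in C$, a contradiction.

Suppose that $C=\{1\}$, so that $b(1)=1$ is the only cycle of $b$. We cannot have $b(2)=b(3)=1$, since $1$ would then be the best response everywhere. So after relabelling, $b(3)=2$ and $b(2)=1$. Take an interior $z$ with $\beta(z)=3$. Give a vertex playing $3$ a loop of weight $z_3$. Join it with weight $z_2$ to a vertex playing $2$, and with weight $z_1$ to a vertex playing $1$ that has a heavy loop. This is a fixed point, again a contradiction. Hence $C=S$, and a disjoint union of fixed points shows that the game is sustainable.

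It remains to make the criterion explicit. With at most two walls, a cyclic sequence passes between them equally often in each direction, so only the first condition in (\ref{balance}) can fail. With three walls, consider the map $z\mapsto(M_1z-M_3z,M_2z-M_3z)$ on $\Delta$. It has rank two, since otherwise the regions would be parallel strips. The image of the interior of $\Delta$ is convex and meets the three rays on which two strategies tie for first place. So it contains the origin. There is therefore a unique completely mixed symmetric equilibrium, and part 3 of theorem \ref{test} applies. $\Box$

\subsection{Proof of theorem \ref{sharp}}\label{twisted}

Suppose that $\tau$ is a permutation of $S$ with $M_{\tau a,b}=M_{b,a}$ for all $a,b$. In a periodic orbit, summing over one period gives
\[
\sum_{t,v}\sum_uw_{vu}\big(M_{x_v(t+2),x_u(t+1)}-M_{\tau x_v(t),x_u(t+1)}\big)=0.
\]
Indeed the second entry equals $M_{x_u(t+1),x_v(t)}$, and we can exchange $u$ with $v$ and shift time. Each inner sum is nonnegative, and vanishes only if $x_v(t+2)=\tau x_v(t)$. So this equation always holds, and the game is not universal.

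Now let $\tau$ have order $m>1$ and no $2$-cycle. Put $M_{ab}=[a=b]+[a=\tau b]$, where a bracket is $1$ if its condition holds and $0$ otherwise. Then $M_{\tau a,b}=M_{b,a}$, and the rows are distinct.

Identify a cycle of $\tau$ of length $p\geq3$ with $\mathbb Z_p$, so that $\tau a=a+1$. On the circle with vertex set $\mathbb Z_{2p}$ put $x_v(t)=\lfloor(v+t)/2\rfloor$. A vertex sees $a-1$ and $a$, where $a=x_v(t+1)$. Strategy $a$ earns $2$ and every other strategy earns at most $1$. So this is an orbit of period $2p$. A fixed point of $\tau$ gives a constant orbit. The disjoint union of all these orbits has period $2m$ and uses every strategy. In particular the game is nondegenerate.

We need such a $\tau$ of order $g(k)$. For $k=3$ and $k=4$ a $k$-cycle will do. In general $g(k)$ is the largest product of powers of distinct primes whose sum is at most $k$, and we use these powers as cycle lengths. It is known that for large $k$ none of them equals $2$, and we include a short proof.

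Suppose that one of them is $2$, and let $3^b$ be the power of $3$. If $b\geq2$, replacing $2$ and $3^b$ by $8$ and $3^{b-1}$ raises the product without raising the sum. So $b\leq1$. Since $g(k)\to\infty$, for large $k$ some other prime power $r$ in the product is at least $144$. Replace $2$, $3^b$ and $r$ by a power of $2$ in $(r/4,r/2]$ and a power of $3$ in $(r/6,r/2]$. Their product exceeds $r^2/24\geq6r$, which is again a contradiction. $\Box$

\subsection{Proof of theorem \ref{random}}

The game is almost surely generic, and $a\mapsto\beta(e(a))$ is a uniformly random map of $S$ to itself. If this map has a cycle of length at least three, the game is universal by theorem \ref{main}.

A random map has exactly $j$ cyclic points with probability $\frac jk\prod_{i<j}(1-\frac ik)\leq j/k$, and it permutes them uniformly. Let $I_j$ be the number of involutions of $j$ objects, so that $\sum_jI_jx^j/j!=\exp(x+x^2/2)$. The probability that there is no cycle of length at least three is at most
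\[
\sum_j\frac jk\cdot\frac{I_j}{j!}=\frac{2\exp(3/2)}{k}<\frac9k.\qquad\Box
\]

\subsection{Proof of theorem \ref{undec}}

We reduce from the halting problem on blank tape. The difficulty is that an arbitrary graph can imitate a computation with occasional errors. We shall tolerate errors only in proportion to the number of computations that are started. If the machine never halts, every computation must end in an error, and the allowance will be too small.

\emph{Rules as games.} Let $\Sigma$ be a finite set of states. Let $\lambda_1,\dots,\lambda_r$ be integer linear forms on $\mathbb R^\Sigma$, called tests, and let $\phi:\{\pm1\}^r\to\Sigma$. Consider the rule that applies the tests to the vector of weights of neighbours in each state, and then applies $\phi$ to their signs. Define a game by
\[
S=\{\pm1\}^r,\qquad M_{ss'}=\sum_is_i\,\lambda_i(e(\phi(s'))).
\]
The best response is unique exactly when no test vanishes, and it is then the vector of signs. So $\phi$ matches the periodic orbits of the game with the periodic evolutions of the rule in which no test vanishes, and it preserves periods.

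\emph{The machine.} Normalise the machine so that it uses unbounded space if it does not halt, and erases its work and returns to its initial configuration if it does. From it we can compute an alphabet $\Gamma$ and a partial map $\psi:\Gamma^2\to\Gamma$ with the following properties. The alphabet contains a blank $\circ$ and a seed $\star$, and some nonblank symbols carry a left mark, a right mark or both.
\begin{enumerate}
\item $\psi(\circ,\circ)=\circ$. The value $\psi(a,b)$ is undefined if $b$ has a left mark and $a\neq\circ$, or if $a$ has a right mark and $b\neq\circ$.
\item Starting from one seed on a blank line, the evolution
\[
c(x,t+1)=\psi(c(x-1,t),c(x+1,t))
\]
is defined for all time. At time $t$ the nonblank symbols form a string $W_t$ on consecutive sites of one parity. Its first symbol, and no other, has a left mark. Its last symbol, and no other, has a right mark.
\item If the machine halts, the evolution is periodic, with period greater than the running time. If not, the lengths of the $W_t$ are unbounded, and so the $W_t$ are distinct.
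\end{enumerate}
To obtain $\psi$, take the usual radius one cellular automaton for the machine, with the ends of the used tape marked. Split each step into two. The first forms the pairs $(a,b)$ of adjacent symbols, and the second applies the rule to overlapping pairs. We identify $(\circ,\circ)$ with $\circ$, give the other pairs $(\circ,b)$ a left mark, and give the other pairs $(a,\circ)$ a right mark.

\emph{The rule.} There are four types of state. For $i\in\mathbb Z_3$, the states of type $i$ are the \emph{live} states $(i,a)$ with $a\in\Gamma$, and one \emph{dead} state. The fourth type is the \emph{relay}, with states \emph{on} and \emph{off}.

At a vertex $v$ let $\nu_i$, $\nu(i,a)$, $\nu_\star$ and $\nu_{\rm on}$ be the total weights of the neighbours that have type $i$, have state $(i,a)$, carry the seed, and are on. The vertex takes the type that has least weight among its neighbours. If this is the relay type, it is on exactly when $2\nu_\star>\deg v$. If it is type $i$, put $\mu=\max(\nu_{i-1},\nu_{i+1})$. The vertex takes state $(i,\psi(a,b))$ if $(a,b)$ is in the domain of $\psi$ and
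\begin{equation}\label{live}
3\nu_{i-1}>\deg v,\qquad 2\mu-\nu(i-1,a)-\nu(i+1,b)<\nu_{\rm on}/24.
\end{equation}
These inequalities force $\nu(i-1,a)$ and $\nu(i+1,b)$ to exceed $\mu/2$, so at most one pair qualifies. If none does, the vertex is dead.

The tests are the differences between the weights of two types, together with
\[
2\nu_\star-\deg v,\qquad3\nu_i-\deg v,\qquad
\nu_{\rm on}-24\big(2\nu_{i\pm1}-\nu(i-1,a)-\nu(i+1,b)\big).
\]
Let $M$ be the resulting game.

Suppose that a periodic evolution of the rule survives small changes of the weights, and that at each time each test is nonzero on some state present. Adding small generic weights to all pairs of vertices, loops included, then makes every test nonzero at every vertex. So the evolution gives an orbit of $M$.

This applies to the complete graph on four vertices carrying the three dead states and the state off. Each test is thus nonzero on the state of some recurrent strategy, and so is nonzero on an open dense subset of $\Delta(R)$. Hence $M$ is nondegenerate.

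\emph{If the machine halts.} Run the periodic evolution on a long circle whose length is a multiple of six, giving site $x$ the type $x\bmod3$. Take one copy of the circle for each phase of the evolution. Give each copy a relay, joined with weight $1/2$ to the site where the seed starts. Also join every relay to every vertex of every circle with a small weight.

No vertex has a neighbour of its own type, and each has neighbours of the other three types. So the types are fixed. At each time some relay is on. Each circle vertex therefore satisfies (\ref{live}), with left side zero in the second inequality. This evolution survives small changes of the weights, and at each time each test is nonzero on some state present. So $M$ has an orbit whose period exceeds the running time of the machine.

\emph{If the machine does not halt.} Take a periodic orbit. We may assume that the weights are integers, and we regard an edge of weight $w$ as $w$ parallel edges. We claim that no live state occurs.

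The types follow best response for the negative of the $4\times4$ identity matrix. This matrix is symmetric, so the types have period at most two, by subsection \ref{twisted} with $\tau$ the identity. Pass to the bipartite double cover, and watch one side at even times and the other at odd times. Count time modulo an even multiple of the period. Every state in the orbit occurs at some watched pair $(v,t)$, and each vertex has a fixed type when it is watched.

Each vertex $v$ of type $i\in\mathbb Z_3$ now has a fixed value $\mu_v$ of $\mu$. Split it into $\mu_v$ \emph{sites}. Distribute its edges so that each site gets at most one edge to type $i-1$, on its left, and at most one to type $i+1$, on its right. The sites form disjoint oriented paths and circles.

A \emph{cell} is a site $x$ together with a watched time $t$, and it carries the state of its vertex. Its parents are $(x\pm1,t-1)$ and its children are $(x\pm1,t+1)$, where these exist. A live cell is \emph{correct} if both parents exist, both are live, and $\psi$ sends their symbols to its symbol. Any other live cell is an \emph{error}. Let there be $n_e$ errors and $n_\star$ cells carrying the seed.

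At a live watched pair, the number of errors is at most the left side of the second inequality in (\ref{live}). Suppose that a live state occurs. Summing over watched pairs gives
\begin{equation}\label{budget}
24n_e<\sum_{\rm live}\nu_{\rm on}\leq\sum_{\rm on}\deg v\leq2\sum_{\rm seed}\deg v\leq6\sum_{\rm seed}\mu_v=6n_\star.
\end{equation}
Here the third inequality uses the rule for relays, and the fourth uses the first part of (\ref{live}).

Call a live cell a \emph{fault} if one of its children is missing, dead or an error. The live cells whose right child is missing or dead are as numerous as the live cells whose left parent is missing or dead, and the latter are errors. At most $n_e$ further cells have an error as right child. The same holds on the left, so there are at most $4n_e$ faults.

Now start at a seed cell, which is an occurrence of $W_0$. Suppose that an occurrence of $W_j$ contains no fault. Then all its children are correct. By property 1 the two cells beside it are blank, so its children contain an occurrence of $W_{j+1}$, placed as in the true evolution. The marks prevent an occurrence from overlapping itself on a circle. Since the $W_j$ have unbounded length, we must reach an occurrence that contains a fault. Assign one such fault to the seed.

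If two seeds are assigned the same fault, their two occurrences share a cell. Reading outwards to the marks shows that the occurrences coincide. The $W_j$ are distinct, so the occurrences have the same age $j$ and come from the same seed. Hence $n_\star\leq4n_e$, which contradicts (\ref{budget}).

So no live state occurs, and all relays are off. The states are then determined by the types, and the period is at most two. Thus $M$ is not universal.

\emph{The reduction.} Given a machine, compute $M$, and let $k$ be its number of strategies. Run the machine for $2g(k)$ steps. If it has not yet halted, then by the two cases above and theorem \ref{main} it halts if and only if $M$ is universal. An algorithm for universality would therefore solve the halting problem. $\Box$

\end{document}
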